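# Convergence and Divergence of Multiparameter Egocentric Modeling on Transfer Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a production line in which each buffer is assigned to an agent. The agent models the line as two machines, solves this small problem, and reports the resulting starvation and blocking to its neighbors, who revise their own models. We show that the standard scheme of this kind, Gershwin's decomposition with the Dallery–David–Xie algorithm, need not converge. On a four-machine line with widely separated repair rates it oscillates forever, and its only consistent solution is unstable under averaging. On a three-machine line it has solutions with different throughputs. We also prove that three other schemes converge on lines of any length, with no weak-coupling assumption. In the first, agents learn failure rates at fixed repair rates and selfishly optimize their buffers under convex costs. In the other two, buffers are fixed, and agents learn either any number of failure modes of equal-speed machines or entire processing-time distributions. With $K$ machines and the standard initialization, $n$ sweeps give the limiting prediction within relative error $(K-2)/n$. The averaged iteration converges almost surely under unbiased observations and a moment condition. The results concern consistency among the agents' models, not their accuracy for the full line.

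## I. INTRODUCTION

An agent in a large system can make its decision problem tractable by replacing the other agents with a crude model. If all agents do so and keep refitting their models to one another, the models form a dynamical system. A rest point of this system is a *consistent* set of models.

Seah and Shamma [1] call this process egocentric modeling. They prove convergence for a Roboflag problem with one scalar parameter and leave the case of several parameters open. They point to manufacturing lines, where simulations had shown convergence [2] [3], and note that a proof would require some further structure. For the related empirical evidence equilibria [4], convergence has recently been proved under weak coupling [5].

The same question is older in manufacturing. In Gershwin's decomposition [6], each buffer sees one virtual machine upstream and one downstream, each with a failure rate and a repair rate. The Dallery–David–Xie (DDX) algorithm [7] [8] revises these rates in forward and backward passes. It is the textbook method [9] and remains a standard baseline [10]. Numerical difficulties are known for its extension to unequal machine speeds [11]. For equal speeds, we know of neither a convergence proof nor a counterexample. Richer decompositions keep separate failure modes [12] [13] or whole distributions [14], and their convergence has also been supported by experiment. In the proofs known to us, each virtual machine ranges over a one-parameter family [15] [16] [17].

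This paper answers the convergence and uniqueness questions for DDX in the negative, and identifies a structure that does give convergence. In a two-machine line, *each individual* idle period is monotone in all the delays of both machines. Together with conservation of flow, this makes remodeling nonexpansive in $L^1$, provided the agents' models preserve the order of delays. DDX destroys this order by pooling repair rates. We show that the order is preserved by three other schemes: separate failure modes with fixed buffers, full distributions with fixed buffers, and selfish buffer optimization with fixed repair rates.

As in [6]–[8], an agent's data come from its neighbors' subsystems, either computed or simulated. In [1] the data come from the full system. We do not analyze that case or the particular schedulers of [2] [3].

Several tools are borrowed. Monotone forward and backward passes appear in the one-parameter proofs [15] [16]. Crandall and Tartar [18] showed that order preservation and conservation imply nonexpansiveness. Max–min formulas for two-sided reflection appear in [19]. Our treatment of noise follows the idea of [20] and uses theorems of Ishikawa [21] and Pemantle [22].

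Section II describes the lines and the two-machine problem. Section III introduces four modeling setups. Section IV states and proves the results, and Section V discusses their scope.

## II. LINE MODELS AND LOCAL PROBLEMS

A line has $K\ge3$ machines. Agent $i\in\{1,\dots,K-1\}$ owns the buffer of capacity $N_i$ between machines $i$ and $i+1$. The first machine is never starved and the last is never blocked.

### A. Markov Fluid Model

Every working machine runs at unit speed and has one or more failure modes. Mode $j$ occurs at rate $p_j>0$ per unit of material processed, and its repair time is exponential with rate $r_j$. Its *downtime* per unit of material is $p_j/r_j$.

Consider two machines with one mode each and a buffer of capacity $N$. Let $u,d$ be the upstream and downstream downtimes and $\rho,\eta$ the repair rates. Let $s,b$ be the long-run starvation and blocking times per unit of material. The classical solution [8] [9] can be written as

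$$s-b=u-d,\qquad \frac sb=\frac ud\,e^{(u-d)w},\tag{1}$$

$$w=\kappa N,\qquad \kappa=\frac{\rho\eta}{u\rho+d\eta}+\frac{\rho\eta}{\rho+\eta},\tag{2}$$

extended by continuity to $u=d$. Equivalently, $s$ and $b$ solve

$$\frac{\partial s}{\partial w}=\frac{\partial b}{\partial w}=-sb,\qquad (s,b)\big|_{w=0}=(u,d).\tag{3}$$

Hence they are smooth in all parameters, with $0<s<u$ and $0<b<d$ for $w>0$. Moreover,

$$u(1-dw)\le s\le ue^{-(d-u)w},\qquad d(1-uw)\le b\le de^{-(u-d)w},\qquad \min(s,b)\le \frac1w.\tag{4}$$

The lower bounds follow from $sb\le ud$ in (3), and the upper bounds follow from (1). The last bound holds because $1/\min(s,b)$ has derivative at least one.

### B. Discrete Part Model

Here each machine has i.i.d. processing times with an arbitrary law of finite positive mean. For two machines with independent times $U_k,V_k$ and integer capacity $N\ge2$, the completion times of part $k$ are

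$$A_k=\max(A_{k-1},D_{k-N})+U_k,\qquad D_k=\max(D_{k-1},A_k)+V_k,\tag{5}$$

with $A_k=D_k=0$ for $k\le0$. The starvation and blocking caused by part $k$ are

$$\sigma_k=(A_k-D_{k-1})^+,\qquad \beta_k=(D_k-A_{k+N-1})^+.$$

Claim 4.7 shows that these have limiting laws as $k\to\infty$.

## III. EVOLUTIONARY DECOMPOSITION

Let $m_i$ describe the delays of machine $i$ in isolation. Agent $i$ reports its starvation $s_i$ downstream and its blocking $b_i$ upstream. A *profile* is the list

$$\theta=(s_1,\dots,s_{K-2};\,b_2,\dots,b_{K-1}),$$

and we set $s_0=b_K=0$. Agent $i$ forms the virtual machines

$$u_i=m_i\oplus s_{i-1},\qquad d_i=m_{i+1}\oplus b_{i+1},$$

where $\oplus$ combines delays as specified below. Its two-machine problem yields starvation $S_i(u_i,d_i)$ and blocking $B_i(u_i,d_i)$. Write

$$\Pi(\theta)=(S_1,\dots,S_{K-2};\,B_2,\dots,B_{K-1}).$$

A profile is *consistent* if $\Pi(\theta)=\theta$.

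Let $|x|$ be the mean delay per unit of material described by $x$. The *prediction* of agent $i$ is

$$\tau_i=|u_i|+|B_i(u_i,d_i)|.$$

The predicted throughput is $1/(1+\tau_i)$ for fluid and $1/\tau_i$ for discrete parts.

**Setup 1 (selfishly optimized buffers).** In the fluid model, delays are downtimes in $\mathbb R_+$ and $\oplus$ is addition. Agent $i$ presumes fixed repair rates $\rho_i,\eta_i>0$, for example those of the adjacent machines. Given its current model, it chooses $N_i\ge0$ to minimize $\tau_i+c_i(N_i)$. The cost $c_i$ is finite, convex, nondecreasing and unbounded. Then $S_i,B_i$ are given by (1) at the optimal capacity. With fixed capacities and a common repair rate, this type of model goes back to [23].

**Setup 2 (separate failure modes).** In the fluid model, the capacities $N_i>0$ are fixed. Delays are vectors in $\mathbb R_+^J$, with one downtime for each of the $J$ modes of the line, and $\oplus$ is addition. A virtual machine $u$ fails in mode $j$ at rate $r_ju^j$ and is repaired at rate $r_j$. The $j$th components of $S_i$ and $B_i$ are the idle times per unit of material caused by mode $j$. This is the equal-speed fluid form of the decomposition in [12] [13].

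**Setup 3 (full distributions).** In the discrete model, the capacities $N_i\ge2$ are fixed. A delay is a law on $[0,\infty)$ with finite mean, identified with its tail function in $L^1(0,\infty)$. The operation $\oplus$ gives the law of an independent sum. The responses $S_i,B_i$ are the limiting laws of $\sigma_k,\beta_k$. This is the basic form of distributional decompositions such as [14], without discretization or further corrections.

**Setup 4 (pooled repair rates).** In the fluid model, machine $i$ has one mode, with downtime $m_i$ and repair rate $r_i$. Capacities are fixed and $\oplus$ is addition. The profile also contains the frequencies $f_i$ of starvation and $g_i$ of blocking. Agent $i$ uses the repair rates

$$\rho_i=\frac{r_im_i+f_{i-1}}{m_i+s_{i-1}},\qquad \eta_i=\frac{r_{i+1}m_{i+1}+g_{i+1}}{m_{i+1}+b_{i+1}},\tag{6}$$

with $f_0=g_K=0$. It reports $s_i,b_i$ from (1), together with $f_i=\rho_is_i$ and $g_i=\eta_ib_i$.

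Setup 4 is the decomposition of [6]–[8], in the fluid form of [8]. To recover the usual notation, introduce the efficiency $e_i=1/(1+m_i)$, the throughput $E_i=1/(1+\tau_i)$ and the starvation probability $P_i=E_is_i$. The upstream update becomes

$$u_i=\frac1{E_{i-1}}+\frac1{e_i}-2-d_{i-1},\qquad \rho_i=X\rho_{i-1}+(1-X)r_i,\qquad X=\frac{P_{i-1}}{E_{i-1}u_i}.$$

The downstream update is symmetric. Table I summarizes the results.

**TABLE I. COMPARISON OF SETUPS.**

| Setup | Learned about each side | Buffers | Converges on every line | Unique throughput |
|---|---|---|---|---|
| 1 | Failure rate | Optimized | Yes | Yes |
| 2 | Failure rate of every mode | Fixed | Yes | Yes |
| 3 | Entire distribution | Fixed | Yes | Yes |
| 4 | Failure rate and repair rate | Fixed | No | No |

## IV. ANALYSIS OF CONVERGENCE

### A. Idealized Iterations and Main Results

In Setups 1–3, delays are ordered pointwise. For tail functions this is the usual stochastic order. The mean $|x|$ is the $L^1$ norm of $x$, and we use the same symbol for the norm of a difference. The norm of a profile is the sum over its coordinates.

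Call a line in Setup 3 *regular* if all processing-time laws have the same essential infimum. Examples are continuous phase-type times, and unreliable machines with a common cycle time. All lines in Setups 1 and 2 are called regular.

**Proposition 4.1:** In Setups 1–3, the following hold for models $u,u'\ge m_i$ and $d,d'\ge m_{i+1}$.

- **(P1)** $S_i\le u$, $B_i\le d$, and $|u|+|B_i|=|d|+|S_i|$.
- **(P2)** If $u\ge u'$ and $d\le d'$, then $S_i(u,d)\ge S_i(u',d')$ and $B_i(u,d)\le B_i(u',d')$.
- **(P3)** Suppose that the line is regular and that $u$ is agent $i$'s upstream model in a consistent profile. If $d\le d'$ and $d\ne d'$, then $|B_i(u,d)|<|B_i(u,d')|$.

We study two iterations. In Setup 4, the first is the DDX algorithm.

**Algorithm 4.1 (sweeps):**

1) *Initialization:* Choose $\theta(0)$. The *standard start* is $\theta(0)=0$.
2) *Forward pass:* For $i=1,\dots,K-2$, recompute agent $i$'s starvation report from the current profile.
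3) *Backward pass:* For $i=K-1,\dots,2$, recompute agent $i$'s blocking report from the current profile.
4) *Repetition:* Return to step 2. The profile after $n$ sweeps is $\theta(n)$, and its predictions are $\tau_i(n)$.

The second is the averaging rule of [1].

**Algorithm 4.2 (averaging):**

1) *Initialization:* Choose $\theta(0)$.
2) *Observation:* Obtain a profile $\theta_{\rm obs}(n)=\Pi(\theta(n))+\delta(n)$. The noise satisfies $E\{\delta(n)\mid\mathcal F_n\}=0$, where $\mathcal F_n$ is the past.
3) *Update:* Set $\theta(n+1)=\theta(n)+\frac1{n+1}(\theta_{\rm obs}(n)-\theta(n))$ and return to step 2.

We impose the following *moment condition*. In Setups 1 and 2, $\sup_nE|\delta(n)|^2<\infty$. In Setup 3, the processing times and the laws in $\theta(0)$ have a finite moment of some order $q>1$. In Setup 3, one stationary sample of each idle time per iteration is an admissible observation.

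**Theorem 4.1:** Consider Setup 1, 2 or 3 with any $K\ge3$.

1) A consistent profile exists. There is a number $\tau^*$ such that $\tau_i=\tau^*$ for every agent in every consistent profile.
2) From the standard start, Algorithm 4.1 converges to a consistent profile. For every $n\ge1$, the interval $[\tau_1(n),\tau_{K-1}(n)]$ contains $\tau^*$ and all the predictions $\tau_i(n)$, and
$$\tau_{K-1}(n)-\tau_1(n)\le\frac{K-2}{n}\,\tau^*.\tag{7}$$
3) If the line is regular, the consistent profile is unique, and Algorithm 4.1 converges to it from every start.
4) Under the moment condition, Algorithm 4.2 converges almost surely to a consistent profile.

In Setup 1, the chosen capacities converge along with the profile.

The relative error in (7) does not depend on the capacities, the number of modes or the distributions. Part 3 needs some hypothesis. For deterministic processing times $2,1,2$, the constant delays $s_1=t$, $b_2=1-t$ are consistent for every $t\in[0,1]$.

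**Theorem 4.2:** Consider Setup 4, and let $0<\varepsilon\le1$ and $L\ge10^4$.

1) On the four-machine line
$$m=\varepsilon(1,2,4,5),\qquad r=(1,L^{-4},L^{-2},1),\qquad N=(L,L^3,L^3),\tag{8}$$
Algorithm 4.1 does not converge from the standard start. We have $\tau_3(n)\le5.1\varepsilon$ for odd $n$ and $\tau_3(n)\ge5.5\varepsilon$ for even $n\ge2$.
2) For all sufficiently large $L$, the line (8) has exactly one consistent profile, and it is linearly unstable for $\dot\theta=\Pi(\theta)-\theta$. Suppose that the noise is uniformly bounded. Suppose also that, near this profile, $E\{(v^T\delta(n))^+\mid\mathcal F_n\}\ge c$ for a constant $c>0$ and all unit vectors $v$. Then Algorithm 4.2 almost surely fails to converge.
3) The three-machine line $m=\varepsilon(1,3,2)$, $r=(1,L^{-2},1)$, $N=(L,L)$ has one consistent profile with prediction at most $4.1\varepsilon$ and another with prediction at least $4.9\varepsilon$.

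Since $\varepsilon$ is arbitrary, these failures occur with machine efficiencies arbitrarily close to one.

### B. Proof of Theorem 4.1

We assume Proposition 4.1, which is proved in the next subsection. The map $x\mapsto m_i\oplus x$ is affine, preserves order, and satisfies $|m_i\oplus x|=|m_i|+|x|$. The set of delays is closed and convex, and it is stable under pointwise maximum $\vee$ and minimum $\wedge$.

**Claim 4.1:** Each agent's response satisfies

$$|S(u,d)-S(u',d')|+|B(u,d)-B(u',d')|\le|u-u'|+|d-d'|,\tag{9}$$

and $|\Pi(\theta)-\Pi(\theta')|\le|\theta-\theta'|$.

*Proof:* We use the argument of [18]. Let $(S^+,B^-)$ be the response to $(u\vee u',d\wedge d')$, and let $(S^-,B^+)$ be the response to $(u\wedge u',d\vee d')$. By (P2), the left side of (9) is at most

$$(|S^+|-|B^-|)-(|S^-|-|B^+|).$$

By (P1), this equals the right side. The same argument shows that $x\mapsto m_i\oplus x$ is nonexpansive. Each coordinate of $\theta$ enters the model of exactly one agent, so summing (9) over the agents finishes the proof. □

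**Claim 4.2:** Parts 1 and 2 hold.

*Proof:* Write $\theta\succeq\theta'$ if $s_i\ge s_i'$ and $b_i\le b_i'$ for all $i$. By (P2), a sweep preserves this order. Its outcome depends only on the blocking coordinates of its input. These vanish at the standard start, so

$$\theta(1)\succeq\theta(2)\succeq\cdots,\qquad\text{and}\qquad \theta(n)\succeq\theta^\circ\ \text{ for every consistent }\theta^\circ\text{ and }n\ge1.$$

By (P1), the outcome of any sweep satisfies

$$s_i\le m_1\oplus\dots\oplus m_i,\qquad b_i\le m_{i+1}\oplus\dots\oplus m_K.\tag{10}$$

Thus $\theta(n)$ converges in norm by monotone convergence. The limit $\theta^*$ is consistent by (9).

In any consistent profile $\theta^\circ$, (P1) gives

$$\tau_i=|m_{i+1}|+|s_i^\circ|+|b_{i+1}^\circ|=\tau_{i+1},\qquad 1\le i\le K-2.\tag{11}$$

Denote the common value by $\tau^\circ$. Now $\tau_1=|m_1|+|B_1(m_1,d_1)|$ is nonincreasing with respect to $\succeq$, and $\tau_{K-1}=|m_K|+|S_{K-1}(u_{K-1},m_K)|$ is nondecreasing. Hence

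$$\tau_1(n)\le\tau^\circ\le\tau_{K-1}(n),$$

and the gap $\Gamma(n)=\tau_{K-1}(n)-\tau_1(n)$ is nonincreasing in $n$.

After sweep $n$ the blocking reports are up to date, while $s_i(n)=S_i(u_i(n),d_i(n-1))$. Therefore

$$\tau_{i+1}(n)-\tau_i(n)=|S_i(u_i(n),d_i(n-1))|-|S_i(u_i(n),d_i(n))|.$$

By (P2) and (9), this lies between $0$ and $|b_{i+1}(n)|-|b_{i+1}(n-1)|$. So the predictions are ordered along the line. Summing over agents and sweeps, and using (11), gives

$$n\Gamma(n)\le\sum_{k=1}^n\Gamma(k)\le\sum_{i=2}^{K-1}|b_i(n)|\le\sum_{i=2}^{K-1}|b_i^\circ|\le(K-2)\tau^\circ.$$

Thus $\Gamma(n)\to0$, the value $\tau^\circ$ does not depend on $\theta^\circ$, and (7) holds. □

**Claim 4.3:** Part 3 holds.

*Proof:* Let $\theta^\circ$ be consistent, so that $\theta^*\succeq\theta^\circ$. Suppose that $s_{i-1}^*=s_{i-1}^\circ$, as is true for $i=1$. Agent $i$ then has the same upstream model and the same prediction in both profiles, and hence the same $|B_i|$. Since $d_i^*\le d_i^\circ$, (P3) forces $d_i^*=d_i^\circ$. It follows that $s_i^*=s_i^\circ$. Also $b_{i+1}^*=b_{i+1}^\circ$, since these are ordered and have equal norms. Induction gives $\theta^*=\theta^\circ$.

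Sweeps started with blocking reports equal to the bounds in (10) are monotone in the opposite direction, so they too converge to $\theta^*$. After its first sweep, any other trajectory is squeezed between the two monotone ones. □

For Part 4, associate with a profile $\theta$ an *envelope* $H$, defined by

$$H_i^s=s_i\vee(m_i\oplus H_{i-1}^s),\qquad H_i^b=b_i\vee(m_{i+1}\oplus H_{i+1}^b),\qquad H_0^s=H_K^b=0.$$

The profiles bounded coordinatewise by $H$ form a convex set that contains $\theta$. By (P1), $\Pi$ maps this set into itself. The set is also compact. In Setup 3 this follows from Helly's selection theorem and dominated convergence.

**Claim 4.4:** Let $\bar\delta(n)=\frac1n\sum_{k<n}\delta(k)$. Almost surely, $\bar\delta(n)\to0$ and $\sum_n|\bar\delta(n)|/n<\infty$.

*Proof:* We first show that $E|\bar\delta(n)|\le Cn^{-a}$ for some $a>0$. In Setups 1 and 2, orthogonality of martingale differences gives $a=1/2$.

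In Setup 3, let $H$ be the envelope of $\theta(0)$. Since $m_i\oplus x$ is affine in $x$, (P1) and induction give $E\theta(n)\le H$ and $E\theta_{\rm obs}(n)\le H$. Fix one coordinate. Its envelope has a finite $q$th moment, so $H(t)\le\min(1,Ct^{-q})$. Observed tails take values in $[0,1]$, and therefore

$$E\,\delta(k)(t)^2\le H(t),\qquad E|\delta(k)(t)|\le2H(t).$$

For $0<a\le1/2$ we obtain

$$E|\bar\delta(n)(t)|\le\min\big(\sqrt{H(t)/n},\,2H(t)\big)\le2n^{-a}H(t)^{1-a}.$$

Choose $a$ with $q(1-a)>1$ and integrate over $t$.

Summability now follows by taking expectations. Next, $n|\bar\delta(n)|$ is a submartingale, so Doob's inequality gives

$$\Pr\Big[\max_{2^j\le n\le2^{j+1}}|\bar\delta(n)|>\xi\Big]\le C'2^{-aj}/\xi.$$

The Borel–Cantelli lemma yields $\bar\delta(n)\to0$. □

**Claim 4.5:** Part 4 holds.

*Proof:* Ishikawa's theorem [21] gives the following. Let $T$ be a nonexpansive self-map of a compact convex subset of a Banach space. If $0\le t_n\le1/2$ and $\sum t_n=\infty$, then $x_{n+1}=(1-t_n)x_n+t_nTx_n$ converges to a fixed point.

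Fix a sample path on which Claim 4.4 holds. For $n\ge1$, define the profile

$$\phi(n)=\theta(n)-\bar\delta(n)=\frac1n\sum_{k<n}\Pi(\theta(k)).$$

Let $\psi_k(n)$, $n\ge k$, follow the noiseless update from $\psi_k(k)=\phi(k)$. Ishikawa's theorem applies on the set bounded by the envelope of $\phi(k)$. So $\psi_k(n)$ converges to a consistent profile. By Claim 4.1,

$$|\phi(n+1)-\psi_k(n+1)|\le|\phi(n)-\psi_k(n)|+\frac{|\bar\delta(n)|}{n+1}.$$

Hence $\sup_{n\ge k}|\phi(n)-\psi_k(n)|\to0$ as $k\to\infty$. It follows that $\phi(n)$ is Cauchy. Its limit is a limit of consistent profiles and is therefore consistent. The sequence $\theta(n)$ has the same limit. □

Convergence of the capacities in Setup 1 follows from their continuity, shown in Claim 4.9.

### C. Proof of Proposition 4.1

The order in which starvation and blocking occur changes when the delays are changed. We avoid this difficulty by computing all idle periods in an order that does not depend on the delays.

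A *floor* at level $\ell$ is the operation $z\leftarrow\max(z,\ell)$. A *ceiling* at level $h$ is the operation $z\leftarrow\min(z,h)$.

**Claim 4.6:** Start from $z=0$ and apply floors and ceilings in a fixed order. The size of the move at a floor $\ell$ is a nondecreasing function of the numbers $(\ell-v)^+$, where $v$ ranges over $0$ and the earlier levels. The size of the move at a ceiling $h$ is a nondecreasing function of the numbers $(v-h)^+$.

*Proof:* The current $z$ is a fixed expression in the $v$'s, built from max and min. The map $z\mapsto(\ell-z)^+$ exchanges these two operations, and $z\mapsto(z-h)^+$ preserves them. □

**Claim 4.7:** Proposition 4.1 holds in Setup 3.

*Proof:* Let bars denote partial sums. From (5), $A_k=\bar U_k+\bar\beta_{k-N}$ and $D_k=\bar V_k+\bar\sigma_k$. Put

$$\ell_k=\bar U_k-\bar V_{k-1},\qquad h_k=\bar U_{k+N-1}-\bar V_k.$$

Then

$$\sigma_k=(\ell_k+\bar\beta_{k-N}-\bar\sigma_{k-1})^+,\qquad \beta_k=(\bar\sigma_k-\bar\beta_{k-1}-h_k)^+.$$

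In the first formula we may replace $\bar\beta_{k-N}$ by $\bar\beta_{k-1}$. Indeed, if they differ, let $j$ be the largest index with $k-N<j<k$ and $\beta_j>0$. Then

$$A_k+\bar\beta_{k-1}-\bar\beta_{k-N}\le A_{j+N-1}+\beta_j=D_j\le D_{k-1},$$

so both versions of the formula give zero. Consequently, $\sigma_1,\beta_1,\sigma_2,\beta_2,\dots$ are the sizes of the moves at floor $\ell_1$, ceiling $h_1$, floor $\ell_2$, ceiling $h_2$, and so on.

*Monotonicity.* Consider the differences $\ell_k-v$ in Claim 4.6. If $v=h_j$ with $j<k<j+N-1$, the difference is nonpositive for all inputs. Every other difference is a sum of $U$'s minus a sum of $V$'s. Likewise, every difference $v-h_k$ is a sum of $V$'s minus a sum of $U$'s. Hence $\sigma_k$ is nondecreasing in each $U_j$ and nonincreasing in each $V_j$. The reverse holds for $\beta_k$.

*Limiting laws.* Delete part 1 and restart the line empty with part 2. After a common shift of the levels, the restarted line has $z=\ell_2$ just after floor $\ell_2$. The original line has $z\ge\ell_2$ there, and this ordering persists. So $\beta_k$ is stochastically nondecreasing in $k$, and $\sigma_k$ is stochastically nonincreasing for $k\ge2$.

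Equation (5) gives $\sigma_k\le U_k$ and $\beta_k\le V_k$. Thus both laws converge, together with their means. Taking expectations in $A_k\le D_k\le A_{k+N}$ and dividing by $k$ gives the identity in (P1). Coupling stochastically ordered inputs gives (P2).

*Strictness.* Let $t_0$ be the common essential infimum. Since $N\ge2$, (5) gives $\sigma_k\le(U_k-V_{k-1})^+$ for $k\ge2$. So if $u_i$ has essential infimum $t_0$, then $S_i$ has essential infimum zero. By induction, every $u_i$ in a consistent profile has essential infimum $t_0$.

Take i.i.d. pairs $t_0\le V_j\le V_j'$ with laws $d,d'$. Choose $\xi>0$ with $\Pr[V_j'\ge V_j+2\xi]>0$, and an integer $R\ge1$ with $R\xi\ge(N-2)(t_0+\xi)$. For $k>R$, the event

$$U_j\le t_0+\xi\quad(k-R\le j<k+N),\qquad V_j'\ge V_j+2\xi\quad(k-R\le j\le k)$$

has a probability $\pi>0$ that does not depend on $k$.

In the primed line, just before ceiling $h_k$, we have

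$$z\ge\min(\ell_{k-R},h_{k-R},\dots,h_{k-1}).$$

On the event, each of these levels is at least $h_k+\xi$, so $\beta_k'\ge\xi$. Replacing $V_k'$ by $V_k$ raises $h_k$ by at least $2\xi$ and changes no earlier level. It therefore reduces this blocking time by at least $\xi$. Replacing the other $V_j'$ by $V_j$ cannot increase it. Thus $E\beta_k'-E\beta_k\ge\xi\pi$, and (P3) follows as $k\to\infty$. □

**Claim 4.8:** Proposition 4.1 holds in Setup 2.

*Proof:* Start the two-machine line empty with both machines up. It regenerates on returning to this state, with finite mean cycle length, so the long-run averages exist.

Index each failure by its *position*, the cumulative output of the machine when it fails. Let $U(x)$ and $V(x)$ be the total upstream and downstream repair times at positions up to $x$. These are independent compound Poisson processes. Almost surely, no two positions coincide or differ by exactly $N$.

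Since the speeds are equal, starvation occurs only at the position of an upstream failure. Blocking occurs only at $y+N$, where $y$ is the position of a downstream failure. Let $\bar\sigma(x)$ and $\bar\beta(x)$ be the total starvation and blocking caused by failures at positions up to $x$. The machines leave position $x$ at times

$$A(x)=x+U(x)+\bar\beta(x-N),\qquad D(x)=x+V(x)+\bar\sigma(x),$$

and $A(x)\le D(x)\le A(x+N)$. An upstream failure at $x$ causes starvation $(A(x)-D(x-))^+$. A downstream failure at $y$ causes blocking $(D(y)-A((y+N)-))^+$. Neither exceeds the duration of the failure. These facts give (P1).

Put $\ell(x)=U(x)-V(x)$ and $h(y)=N+U(y+N)-V(y)$. The two idle times are

$$(\ell(x)+\bar\beta(x-N)-\bar\sigma(x-))^+,\qquad(\bar\sigma(y)-\bar\beta(y-)-h(y))^+.$$

We may replace $\bar\beta(x-N)$ by $\bar\beta(x)$. Indeed, if $y$ is the last position in $(x-N,x)$ that causes blocking, then

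$$A(x)+\bar\beta(x)-\bar\beta(x-N)\le A(y+N)=D(y)\le D(x-),$$

and both versions give zero. So the idle times are the sizes of the moves at the floors $\ell(x)$ and ceilings $h(y)$, taken in order of position.

Hold the positions fixed. For $y<x<y+N$, the difference $\ell(x)-h(y)$ is always nonpositive. Every other difference $\ell(x)-v$ in Claim 4.6 is nondecreasing in the upstream durations and nonincreasing in the downstream durations. The reverse holds for every difference $v-h(y)$. Thus each idle time is monotone in the durations.

To compare two failure intensities, superpose extra Poisson failures, and give them duration zero in the line that lacks them. The formulas above remain valid, and these failures cause no idle time in that line. Summing the idle times by mode gives (P2).

Finally, consider a downstream failure of duration $\zeta$ at $y$. From the moment it begins, the upstream machine reaches position $y+N$ within time $N+U(y+N)-U(y)$. So the failure causes blocking of at least

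$$\big(\zeta-N-U(y+N)+U(y)\big)^+.$$

The extra failures of $d'$ have exponential durations independent of $U$, so they cause blocking at a positive long-run rate. The blocking caused by the other failures does not decrease. This gives (P3). □

**Claim 4.9:** Proposition 4.1 holds in Setup 1. The optimal capacity is unique and continuous in $(u,d)$.

*Proof:* By (3), the marginal benefit of capacity is

$$\gamma=-\partial\tau/\partial N=\kappa sb,$$

which strictly decreases in $N$. The objective is therefore strictly convex. It is jointly continuous and is at least $c_i(N)$, which tends to infinity. Hence the minimizer is unique and continuous. Property (P1) follows from (1) and (3).

Suppose that two models have optimal capacities $N'<N$, with marginal benefits $\gamma',\gamma$ at their optima. The optimality conditions and convexity give

$$\gamma'\le\partial_+c_i(N')\le\partial_-c_i(N)\le\gamma.\tag{12}$$

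At a fixed capacity, $s$ is nonincreasing and $b$ is strictly increasing in $d$. This is shown in the proof of Claim 4.8 for $N>0$ and is immediate for $N=0$. Both $s$ and $b$ decrease in $N$.

Now fix $u$, take $d<d'$, and evaluate each model at its own optimum.

Suppose that $s'>s$. Then $N'<N$, so $\gamma'\le\gamma$. On the other hand, $b'>b+d'-d$ by (1). Since $b\le d$ and $\kappa d$ is nondecreasing in $d$, we get

$$b'/b>d'/d\ge\kappa/\kappa'.$$

Thus $\gamma'>\gamma$, a contradiction.

Suppose instead that $b'\le b$. Then $N'>N$, so $\gamma'\ge\gamma$ by (12) with the roles exchanged. But $s'<s$ by (1) and $\kappa'<\kappa$ by (2), so $\gamma'<\gamma$. This is again a contradiction.

Hence $s'\le s$ and $b'>b$. The dependence on $u$ is symmetric, which proves (P2) and (P3). □

### D. Proof of Theorem 4.2

In Setup 4, starvation caused by a quickly repaired machine raises the pooled rate $\rho_i$. The agent then treats its long outages as short ones, so receiving *more* starvation can make it report *less*. The line (8) places this effect in a feedback loop.

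Measure $m,u,d,s,b,f,g,\tau$ in units of $\varepsilon$. Equations (1), (3), (4) and (6) are unchanged, with

$$w=N\Big(\frac{\rho\eta}{u\rho+d\eta}+\varepsilon\frac{\rho\eta}{\rho+\eta}\Big).\tag{13}$$

In both examples the models that we evaluate have $u,d\ge1$ and $u+d\le12$. Therefore

$$\tfrac1{12}N\min(\rho,\eta)\le w\le2N\min(\rho,\eta).\tag{14}$$

Consider the line (8). The reports of agents 1 and 3 satisfy $f_1=s_1$ and $g_3=b_3$. Given $(s_1,b_3)$ in $Q=[0,1]\times[0,5]$, let agent 2 respond, and then let agents 1 and 3 respond. Denote the result by

$$G(s_1,b_3)=(s_1^+,b_3^+).$$

The map $G$ sends $Q$ into its interior, and its fixed points correspond to the consistent profiles. Agent 2 uses

$$u_2=2+s_1,\qquad d_2=4+b_3,\qquad \rho_2=\frac{2L^{-4}+s_1}{2+s_1},\qquad \eta_2=\frac{4L^{-2}+b_3}{4+b_3}.$$

Thus $d_2-u_2\ge1$, $0<s_2\le3$ and $1\le b_2\le9$. Throughout $Q$ all repair rates are at most one, and

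$$\eta_2\ge L^{-2},\qquad \eta_2/3\le\eta_1\le\eta_2,\qquad \rho_3\ge L^{-2}/2,\qquad w_3\ge L/24.$$

**Claim 4.10:** On $Q$, for $L\ge10^4$:

- (i) $b_3\le L^{-2}\Rightarrow s_1^+\ge1/2$.
- (ii) $s_1\ge1/2\Rightarrow s_2\le1/2\Rightarrow b_3^+\ge1/2$.
- (iii) $b_3\ge1/2\Rightarrow s_1^+\le L^{-4}$.
- (iv) $s_1\le L^{-4}\Rightarrow s_2\ge3/2\Rightarrow b_3^+\le L^{-2}$.

*Proof:* Each case uses (4) and (14).

(i) We have $\eta_1\le2L^{-2}$, so $w_1\le4/L$ and $s_1^+\ge1-44/L$.

(ii) We have $\rho_2\ge1/5$, so $w_2\ge L/12$ and $s_2\le3e^{-L/12}$. Also $b_3^+\ge d_3-u_3=1-s_2$.

(iii) We have $\eta_1\ge1/27$, so $w_1\ge L/324$. Since $d_1-u_1\ge2$, we get $s_1^+\le e^{-L/162}$.

(iv) We have $\rho_2\le2L^{-4}$, so $w_2\le4/L$ and $s_2\ge2(1-36/L)$. If $s_2\ge3/2$, then $u_3-d_3\ge1/2$, and so $b_3^+\le5e^{-L/48}$. □

*Proof of Part 1:* The first forward pass has $\eta_1=L^{-4}$, so $s_1(1)\ge1/2$ as in (i). For $n\ge1$, the sweeps satisfy

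$$b_3(n)=G_2(s_1(n),b_3(n-1)),\qquad s_1(n+1)=G_1(s_1(n),b_3(n)).$$

Applying (ii), (iii), (iv) and (i) cyclically shows that $s_2(n)\le1/2$ for odd $n$ and $s_2(n)\ge3/2$ for even $n$. In the odd case, $\tau_3=5+S_3\le5+7e^{-L/48}\le5.1$. In the even case, $\tau_3\ge u_3\ge5.5$. □

In the next claim, $\lambda=\log L$, and asymptotic notation refers to $L\to\infty$. All constants are uniform in $\varepsilon$ and in the fixed point. The symbol $\Theta(\cdot)$ denotes a positive quantity of the stated order.

**Claim 4.11:** At every fixed point of $G$, $\operatorname{tr}DG=O(\lambda)$ and $\det DG=\Theta(L)$.

*Proof:* Write $b_1$ and $s_3$ for the unreported responses of the end agents, and put $\Delta_i=d_i-u_i=b_i-s_i$.

*Magnitudes.* At a fixed point, the six conditions in Claim 4.10 imply one another cyclically. They are incompatible, so none of them holds. Thus $1/2<s_2<3/2$, and (4) gives $w_2=\Theta(1)$. Since $\eta_2\ge L^{-2}$, (14) gives $\rho_2=\Theta(L^{-3})$, and hence $s_1=\Theta(L^{-3})$.

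Since $b_1$ and $\Delta_1$ lie in $[2,11]$, equation (1) now gives $w_1=\Theta(\lambda)$. Therefore $\eta_1$, $\eta_2$ and $b_3$ are all $\Theta(\lambda/L)$.

Finally, $\rho_3=\Theta(L^{-2})$, so $w_3=\Theta(L)$ and $b_3w_3=\Theta(\lambda)$. The last bound in (4) forces $s_3\le1/w_3=o(b_3)$. Hence

$$\Delta_3=\Theta(\lambda/L),\qquad s_3w_3\le b_3w_3e^{-\Delta_3w_3}=o(1).$$

*Derivatives.* Let a dot denote a first-order variation, and write $\hat v=\dot v/v$. Differentiating (1) gives

$$\hat s=\frac{bZ-(\dot u-\dot d)}{\Delta}-bw\hat w,\qquad \hat b=\frac{sZ-(\dot u-\dot d)}{\Delta}-sw\hat w,\tag{15}$$

where $Z=\hat u-\hat d+w(\dot u-\dot d)$. Differentiating (13) gives

$$\hat w=\alpha\hat\rho+(1-\alpha)\hat\eta+O(1)\dot u+O(1)\dot d,$$

where $0\le\alpha\le1$, $\alpha=O(\eta/\rho)$ and $1-\alpha=O(\rho/\eta)$.

Perturb the input of $G$ by $\hat s_1=x$ and $\hat b_3=y$. For agent 2,

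$$\dot u_2=O(L^{-3})x,\qquad \dot d_2=O(\lambda/L)y,\qquad \hat\rho_2=(1+o(1))x,\qquad \hat\eta_2=(1+o(1))y.$$

Since $\rho_2/\eta_2=O(L^{-2})$, we obtain $\hat w_2=(1+o(1))x+O(\lambda/L)y$. All of $s_2,b_2,\Delta_2,w_2$ are $\Theta(1)$. By (15), both $\hat s_2$ and $\hat b_2$ have the form

$$-\Theta(1)\,x+O(\lambda/L)\,y.$$

For agent 1, $u_1$ and $\rho_1$ are constant, $\dot d_1=b_2\hat b_2$, and $\eta_1/\rho_1=o(1)$. By (6),

$$\hat\eta_1=(1+o(1))(\hat\eta_2+\hat b_2)-\hat d_1.$$

So $\hat w_1=O(1)x+(1+o(1))y$, and (15) gives

$$\hat s_1^+=O(\lambda)\,x-\Theta(\lambda)\,y.$$

For agent 3, $d_3$ and $\eta_3$ are constant, $\dot u_3=s_2\hat s_2$, and $\hat w_3=O(1)x+O(1)y$. So (15) gives

$$\hat b_3^+=-\frac{1-s_3/u_3-s_3w_3}{\Delta_3}\,\dot u_3-s_3w_3\hat w_3=\Theta(L/\lambda)\,x+O(1)\,y.$$

At a fixed point, $DG$ is therefore similar to

$$\begin{pmatrix}O(\lambda)&-\Theta(\lambda)\\ \Theta(L/\lambda)&O(1)\end{pmatrix},$$

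which has the stated trace and determinant. □

*Proof of Part 2:* For large $L$, every fixed point has

$$\det(I-DG)=1-\operatorname{tr}DG+\det DG>0.$$

It is thus isolated and has index $+1$. Since $G$ maps $Q$ into its interior, the indices sum to one. So the fixed point is unique.

By Claim 4.11, $DG$ has an eigenvalue $\mu$ with $|\mu|=\Theta(L^{1/2})$ and $\operatorname{Re}\mu=O(\lambda)$. Under $\Pi$, the reports of agent 2 depend only on those of agents 1 and 3, and conversely. Thus $D\Pi$ has two zero diagonal blocks, and $DG$ is the restriction of $(D\Pi)^2$ to an invariant plane. It follows that both square roots of $\mu$ are eigenvalues of $D\Pi$. One of them has real part $\Theta(L^{1/4})>1$, which proves instability.

Pemantle's theorem [22, Theorem 1] applies to a recursion with steps $1/(n+1)$, smooth drift $F$, and martingale-difference noise. Suppose that near a zero of $F$ the noise is bounded and satisfies the lower bound in Part 2. If $DF$ has an eigenvalue with positive real part at that zero, then convergence to it has probability zero. We apply this with $F(\theta)=\Pi(\theta)-\theta$.

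No other limit is possible. Indeed, $\theta(n)=\frac1n\sum_{k<n}\Pi(\theta(k))+\bar\delta(n)$, and $\bar\delta(n)\to0$ almost surely. Since $\Pi$ is continuous on the nonnegative orthant, any limit must be consistent. □

*Proof of Part 3:* Here $s_1\in[0,1]$ and $b_2\in[0,2]$, with

$$\eta_1=\frac{3L^{-2}+b_2}{3+b_2},\qquad \rho_2=\frac{3L^{-2}+s_1}{3+s_1}.$$

If $b_2\le L^{-2}$, then $w_1\le4/L$, so agent 1 reports $s_1\ge0.9$. Then $\rho_2\ge1/5$ and $w_2\ge L/60$, so agent 2 reports $b_2\le2e^{-L/60}\le L^{-2}$. The composed response maps $[0,L^{-2}]$ continuously into itself and so has a fixed point. There the prediction is $3+s_1+b_2\le4.1$.

If $s_1\le L^{-2}$, then $w_2\le4/L$, so agent 2 reports $b_2\ge1.9$. Then $w_1\ge L/60$, so agent 1 reports $s_1\le e^{-L/60}\le L^{-2}$. This gives a second fixed point, with prediction at least $4.9$. □

## V. CONCLUDING REMARKS

On the lines studied here, the number of parameters does not decide whether egocentric modeling converges. The line (8) oscillates when each virtual machine has two pooled parameters. The same line converges when its failure modes are kept apart. Order preservation and conservation of flow supply structure of the kind sought in [1], and Setup 3 shows that they suffice even in infinite dimension.

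There is also a connection to learning in games. In Setup 1, each limiting capacity is optimal for its owner's model, and each model agrees with the neighbors' reports. This is the analogue of the consistency condition of [1]. In Setups 2 and 3, Theorem 4.1 makes $\tau^*$ a well-defined function of the capacities, on which all agents agree. If agent $i$ evaluates a capacity by $\tau^*+c_i(N_i)$ after the models have settled, the agents play an exact potential game with potential $\tau^*+\sum_ic_i(N_i)$.

Several questions remain open. We have not proved convergence when agents in Setups 2 and 3 reoptimize at every step. Assembly networks need a new argument, because a report then enters several models and the summation in Claim 4.1 fails. The examples of Theorem 4.2 use widely separated repair rates, and we do not know how small a spread can cause oscillation. Finally, we give no bound on the difference between the consistent prediction and the throughput of the full line.
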